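# Minimax rates for blind functional deconvolution with multiple reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional deconvolution with an unknown, noisily observed kernel in its seismic form. The convolved function is the reflection response of a layered medium, with all multiple reflections included, and the target is the log-impedance of the medium. The kernel is causal and regular-smooth, and its phase varies slowly across profiles. The log-impedance is bounded and belongs to a Besov ball with $p\ge2$, smoothness $s_1$ in depth and smoothness $s_2>1/2$ across profiles. We show that the minimax squared risk has three regimes. If $s_1>1$ and the kernel noise $\delta$ is at most of the order of the signal noise $\varepsilon$, the risk has the polynomial rate of linear functional deconvolution, up to a logarithm in one boundary case. If $s_1<1$, its exact order is $[\ln(1/\max\{\varepsilon,\delta\})]^{-2\alpha}$, where $\alpha=s_1/(1-s_1)$ for $s_1\ge1/2$ and $\alpha=2s_1^2/(1-s_1)$ for $s_1<1/2$. The proof determines the sharp modulus of stability of the one-dimensional inverse reflection problem over these rough classes. The modulus is attained by two media whose responses differ only by a constant gain factor.

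## 1. Introduction

Suppose that, for $t>0$ and $u\in[0,1]$, one observes
$$y(t,u)=(f*g)(t,u)+\varepsilon\,\xi^{(1)}(t,u),\qquad g^\delta(t,u)=g(t,u)+\delta\,\xi^{(2)}(t,u).\tag{1}$$
The convolution is in $t$, the kernel $g$ is unknown, and $\xi^{(1)},\xi^{(2)}$ are independent Gaussian white noises. In the dual-sensor method of seismic exploration (Robinson (1999)), $g^\delta$ and $y$ are the downgoing and upgoing waves recorded at profile $u$, and $f$ is the reflection response of the ground.

The purpose of the experiment is to recover the ground itself. Along a profile, let $x$ be depth, measured in two-way travel time. Let $e^{2\zeta(x)}$ be the acoustic impedance, with $\zeta=0$ for $x\le0$. At normal incidence, the Laplace transforms $P,V$ of pressure and velocity satisfy
$$P'=-\tfrac z2e^{2\zeta}V,\qquad V'=-\tfrac z2e^{-2\zeta}P.\tag{2}$$
The downgoing and upgoing waves are $D=\frac12(e^{-\zeta}P+e^{\zeta}V)$ and $U=\frac12(e^{-\zeta}P-e^{\zeta}V)$. For $\operatorname{Re}z>0$, exactly one solution has $D(0)=1$ and $|U|\le|D|$ at every depth. The Laplace transform of $f$ is $R(z)=U(0)$. We estimate $\zeta(x,u)$ on $[0,1]^2$. If multiple reflections are neglected, then $f=\partial_x\zeta$ and (1) is a linear deconvolution problem. Here they are retained.

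Wavelet deconvolution goes back to Donoho (1995); see also Johnstone, Kerkyacharian, Picard and Raimondo (2004). Noisy operators were studied by Hoffmann and Reiss (2008) and by Delattre, Hoffmann, Picard and Vareschi (2012). Motivated by seismic inversion, Benhaddou, Pensky and Picard (2013) obtained polynomial minimax rates for anisotropic functional deconvolution with a known kernel. Benhaddou and Liu (2018), our starting point, considered the periodic version of (1). These works estimate $f$. For the statistical theory of other nonlinear inverse problems, see Abraham and Nickl (2019) and Nickl (2023).

The passage from $f$ to $\zeta$ is the classical inverse reflection problem, surveyed by Bube and Burridge (1983). It is well posed when $\zeta'$ is square integrable; see Symes (1986), Sylvester, Winebrenner and Gylys-Colwell (1996), and Bessonov and Gubkin (2025). Well logs indicate much rougher media (Walden and Hosken (1985)). For bounded impedances, Bamberger, Chavent and Lailly (1979) studied stability in a weak topology. Fine layering is known to attenuate and trap waves (O'Doherty and Anstey (1971), Castro and Zuazua (2002)) and to destabilize the inversion (Gray and Symes (1985)). To our knowledge, neither the sharp modulus of stability nor the minimax rate was known for media with less than one derivative.

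We determine both. Let $\zeta$ be bounded, with Besov smoothness $s_1$ in $x$ and $s_2>1/2$ in $u$, and let $p\ge2$. Let the kernel satisfy Assumption A.1 below, with degree of ill-posedness $\nu$. Put $\eta=\max\{\varepsilon,\delta\}$ and
$$d=\min\Big\{\frac{2s_2}{2s_2+1},\ \frac{2s_1}{2s_1+2\nu+1}\Big\},\qquad \alpha(s)=\frac{s\min\{1,2s\}}{1-s}.\tag{3}$$

| Smoothness in depth | Minimax squared risk |
|---|---|
| $s_1>1$, with $\delta=O(\varepsilon)$ | $\varepsilon^{2d}$, up to a logarithm if $s_1=s_2(2\nu+1)$ |
| $1/2\le s_1<1$ | $[\ln(1/\eta)]^{-2s_1/(1-s_1)}$ |
| $0<s_1<1/2$ | $[\ln(1/\eta)]^{-4s_1^2/(1-s_1)}$ |

The exponent $d$ is that of the linear theory, in which $s_1=1$ plays no special role. Thus the convolutional model predicts the correct rate for $s_1>1$. For $s_1<1$, no estimator of the medium has a polynomial rate, even when the kernel is known.

Section 2 constructs the estimator, Section 3 states the lower and upper bounds, and Section 4 contains the proofs.

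## 2. Estimation algorithm

Let $G(z,u)$ be the Laplace transform of $g(\cdot,u)$. Fix $\lambda\ge1$ and integrate (1) against $e^{-zt}$, where $z=\lambda+i\omega$. This gives
$$y_z(u)=R(z,u)G(z,u)+\varepsilon\xi^{(1)}_z(u),\qquad g_z^\delta(u)=G(z,u)+\delta\xi^{(2)}_z(u),\tag{4}$$
with $\mathbb E|\int\xi_z^{(i)}\pi\,du|^2=\|\pi\|_2^2/(2\lambda)$ for every real test function $\pi$.

**Assumption A.1.** The kernel is real and vanishes for $t<0$. There are $\nu\ge0$ and positive $C_1,C_2,\lambda_0,k_*$ such that
$$\begin{aligned}|G(z,u)|^2&\le C_2(1+|z|)^{-2\nu-2}&&\text{for }\operatorname{Re}z>0,\\ \operatorname{Re}\big[G(z,u)\overline{G(z,u')}\big]&\ge C_1|z|^{-2\nu-2}&&\text{for }\operatorname{Re}z\ge\lambda_0,\ |u-u'|\le k_*.\end{aligned}\tag{5}$$
Denote this class by $\mathcal G$. We assume that it contains some $g_0$ together with all its multiples by constants close to 1.

At $u=u'$, (5) is the usual regular-smooth condition on $\partial_tg$, which is the kernel acting on $\zeta$ in the linear model. An example is $g(t,u)=t^\nu e^{-a(u)t}$, where $a$ is any measurable function lying between two positive constants. We take $\lambda\ge\lambda_0$.

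Since $g^\delta_z(u)$ contains white noise in $u$, it has no pointwise values to divide by. We therefore apply the truncation idea of Benhaddou and Liu (2018) to local averages. Fix an integer $l>\max\{s_1,s_2\}$ and divide $[0,1]$ into intervals of length $k\le k_*$. On each interval, let $\pi_1,\dots,\pi_l$ be a real orthonormal basis of the polynomials of degree less than $l$. Put $\kappa_z=C_1C_2^{-1/2}|z|^{-\nu-1}$ and
$$\hat\Gamma_{ab}=\int g_z^\delta\pi_a\pi_b\,du,\qquad \hat v_a=\int y_z\pi_a\,du,\qquad \hat c=\hat\Gamma^{-1}\hat v\;\mathbb I\big(\|\hat\Gamma^{-1}\|\le2/\kappa_z\big),\tag{6}$$
with $\hat c=0$ if $\hat\Gamma$ is singular. Let $\hat R_k(z,\cdot)=\sum_a\hat c_a\pi_a$ on that interval. Denote by $\Pi_k$ the orthogonal projection onto these piecewise polynomials.

**Lemma 1.** *Under Assumption A.1, with norms taken in $L^2(du)$,*
$$\mathbb E\|\hat R_k(z,\cdot)-R(z,\cdot)\|^2\le C\|R(z,\cdot)-\Pi_kR(z,\cdot)\|^2+C\eta^2|z|^{2\nu+2}/k.$$

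Let $W_j=\{\omega:2^j\le|\lambda+i\omega|<2^{j+1}\}$. Set $\hat R=\hat R_{k_j}$ on $W_j$ for $j<J$, and $\hat R=0$ elsewhere, where
$$\begin{aligned}2^J&\asymp\eta^{-2/(2s_1+2\nu+1)},&k_j&\asymp\big(\eta^22^{j(2s_1+2\nu+1)}\big)^{1/(2s_2+1)}&&\text{if }s_1>1,\\ 2^J&\asymp\eta^{-1/(2\nu+4)},&k_j&\asymp\eta&&\text{if }s_1<1.\end{aligned}\tag{7}$$

It remains to fit a medium to $\hat R$. Define
$$\|F\|_\lambda^2=\int_{\mathbb R}\frac{|F(\lambda+i\omega)|^2}{|\lambda+i\omega|^2}\,d\omega,\qquad \|\zeta\|_{X_p}=\sup_{a\in\mathbb R}\|\zeta\|_{L^p(a,a+1)},\qquad X=X_2.\tag{8}$$
Write $\Delta_v\zeta(x)=\zeta(x-v)-\zeta(x)$. For $0<s<l$, let $\mathcal Z^s(A)$ be the set of measurable $\zeta:\mathbb R\to[-A,A]$ that vanish on $(-\infty,0]$ and satisfy $\|\Delta_v^l\zeta\|_X\le Av^s$ for $0<v\le1$. Write $R[\zeta]$ for the reflection coefficient of $\zeta$. For each $u$, choose $\hat\zeta(\cdot,u)\in\mathcal Z^{s_1}(A')$ such that
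$$\|R[\hat\zeta(\cdot,u)]-\hat R(\cdot,u)\|_\lambda\le\inf_{\zeta\in\mathcal Z^{s_1}(A')}\|R[\zeta]-\hat R(\cdot,u)\|_\lambda+\eta.\tag{9}$$
The constant $A'$ is specified below. The choice can be made measurable by searching a countable family whose reflection coefficients are dense.

## 3. Minimax rates of convergence

Let $\nabla_k$ denote the difference with step $k$ in the variable $u$.

**Assumption A.2.** Let $s_1>0$, $s_2>1/2$ and $2\le p\le\infty$. The function $\zeta(x,u)$ is 1-periodic in $u$, vanishes for $x\le0$, and satisfies $|\zeta|\le A$. For $i,i'\in\{0,l\}$ and $0<v,k\le1$,
$$\|\Delta_v^i\nabla_k^{i'}\zeta\|_{L^p(du;X_p)}\le A\,v^{s_1i/l}k^{s_2i'/l}.\tag{10}$$
Denote this Besov ball of mixed smoothness by $B^{s_1,s_2}_{p,\infty}(A)$.

Since $s_2>1/2$, Sobolev embedding in $u$ gives a constant $A'$ such that almost every profile belongs to $\mathcal Z^{s_1}(A')$. This is the constant used in (9). The minimax risk is
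$$\mathcal R_{\varepsilon,\delta}=\inf_{\hat\zeta}\ \sup_{\zeta\in B^{s_1,s_2}_{p,\infty}(A),\ g\in\mathcal G}\ \mathbb E\|\hat\zeta-\zeta\|^2_{L^2([0,1]^2)}.$$
Positive constants $c,C$ may depend on the parameters of the classes and on $\lambda$, but not on the noise levels.

**Theorem 1.** *Let Assumptions A.1 and A.2 hold, and let $\eta>0$ be sufficiently small. Then*
$$\mathcal R_{\varepsilon,\delta}\ge\begin{cases}c\,\varepsilon^{2d}&\text{if }s_1>1,\\ c\,[\ln(1/\eta)]^{-2\alpha(s_1)}&\text{if }0<s_1<1.\end{cases}$$

The upper bound uses the following regularity of the nonlinear response.

**Lemma 2.** *Let Assumption A.2 hold and $z=\lambda+i\omega$. With norms in $L^2(du)$, one has $\|R-\Pi_kR\|^2\le C|z|^4k$. If $s_1>1$ and $\lambda$ is large enough, then also*
$$\int_{W_j}\|R\|^2d\omega\le C2^{-2j(s_1-1)},\qquad\int_{W_j}\|R-\Pi_kR\|^2d\omega\le C2^{-2j(s_1-1)}k^{2s_2}.$$

**Theorem 2.** *Let $\lambda$ be a sufficiently large constant, and put $d_1=\mathbb I(s_1=s_2(2\nu+1))$. For small $\eta>0$, uniformly under Assumptions A.1 and A.2, estimator (9) satisfies*
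$$\mathbb E\|\hat\zeta-\zeta\|^2_{L^2([0,1]^2)}\le\begin{cases}C\,\eta^{2d}[\ln(1/\eta)]^{d_1}&\text{if }s_1>1,\\ C\,[\ln(1/\eta)]^{-2\alpha(s_1)}&\text{if }0<s_1<1.\end{cases}$$

Both theorems rest on a deterministic result for a single profile. A tilde marks quantities associated with a second medium $\tilde\zeta$.

**Theorem 3.** *Let $A>0$.*

*(i) If $s>1$ and $\lambda$ is large enough, then for all $\zeta,\tilde\zeta\in\mathcal Z^s(A)$,*
$$\|\zeta-\tilde\zeta\|_{L^2(0,1)}\le C\|R-\tilde R\|_\lambda.$$

*(ii) Let $0<s<1$ and $\lambda\ge1$. If $\zeta,\tilde\zeta\in\mathcal Z^s(A)$ and $\|R-\tilde R\|_\lambda\le\tau\le1/2$, then*
$$\|\zeta-\tilde\zeta\|_{L^2(0,1)}\le C[\ln(1/\tau)]^{-\alpha(s)}.$$

*(iii) Let $0<s<1$. For every sufficiently small $\gamma>0$ there are $\zeta,\tilde\zeta$, vanishing on $(-\infty,0]$, bounded by $A$ and $s$-Hölder with constant $A$, such that*
$$\tilde R=(1-\gamma)R\qquad\text{and}\qquad\|\zeta-\tilde\zeta\|_{L^2(0,1)}\ge c[\ln(1/\gamma)]^{-\alpha(s)}.$$

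**Remark 1.** Part (i) is a variant of the known stability theory. Parts (ii) and (iii) are the main new results, and their exponents have a physical interpretation. Layering of wavenumber $n$ and amplitude $n^{-s}$ attenuates a band of frequencies by $\exp(-cn^{1-s})$. When $n^{1-s}\asymp\ln(1/\eta)$, the data cannot reveal whether this layering continues at depth, which causes an error $n^{-s}$. The hidden layering also delays long waves by $n^{-2s}$. Coarser structure is misplaced by that distance, which causes an error $n^{-2s^2}$. The second error dominates exactly when $s<1/2$.

**Remark 2.** For $s_1<1$, either source of noise alone forces the logarithmic rate. By part (iii), the lower bound holds even if $\varepsilon=0$ and the kernel is known up to one multiplicative constant.

**Remark 3.** The estimator uses the parameters of the classes, and we make no claim about the computational cost of (9). The case $s_1=1$ is not treated. For $s_1>1$, the upper bound is not claimed to be sharp when $\delta\gg\varepsilon$.

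**Remark 4.** The proof of Theorem 3 adapts several classical ideas.

- The mollified energy estimate is due to Colombini, De Giorgi and Spagnolo (1979).
- Comparing two transfer matrices as entire functions is standard in uniqueness proofs, such as that of Bennewitz (2001).
- Step 1 of part (ii) is a local, quantitative form of the isometric inclusions of de Branges (1968), with a multiplier in the spirit of Beurling and Malliavin (1962).
- Part (iii) uses reflectionless potentials (Marchenko (1991), Remling and Zeng (2024)), the extremal function of Pommerenke (1960), and the nonlinear Plancherel identity (see Sylvester et al. (1996)).

The versions that we need are proved below.

## 4. Proofs

### 4.1. Auxiliary statements

Fix a profile with $|\zeta|\le A$. Let $M(x,z)$ be the matrix that carries $(D,U)^\top$ from depth 0 to depth $x$. It is entire in $z$, real for real $z$, and has determinant 1. Replacing $z$ by $-z$ interchanges $D$ and $U$. At $z=0$, its diagonal entries are $\cosh\zeta(x)$ and its off-diagonal entries are $-\sinh\zeta(x)$. Equation (2) gives
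$$\|M(x,z)M(x',z)^{-1}\|\le Ce^{C|z||x-x'|},\tag{11}$$
$$|D|^2-|U|^2=\operatorname{Re}(P\bar V),\qquad(|D|^2-|U|^2)'=-\operatorname{Re}z\,(|D|^2+|U|^2).\tag{12}$$

In the right half-plane, define $\phi,L,\psi,\rho,R_x,h$ by
$$M\binom01=\phi\binom L1,\quad M\binom1R=\psi\binom1\rho,\quad R_x=-\frac{M_{21}}\phi,\quad h=\ln|\phi|-\frac{x\operatorname{Re}z}2.\tag{13}$$
Apply (12) to the solutions starting from $(0,1)$ and from $(1,R_x)$. The latter equals $(1/\phi,0)$ at depth $x$. For $\operatorname{Re}z\ge0$ we obtain
$$1-|L|^2\ge e^{-2h},\qquad1-|R_x|^2\ge e^{-2h},\tag{14}$$
with equality on the imaginary axis. In particular, $h(x,\cdot)$ is a nonnegative harmonic function, and $\|M\|\le C|\phi|$. Since $\det M=1$ and $|\rho|\le1$,
$$\phi\psi(1-L\rho)=1,\qquad|\psi|\le2|\phi|e^{-x\operatorname{Re}z},\qquad|R-R_x|=\Big|\frac{\psi\rho}\phi\Big|\le2e^{-x\operatorname{Re}z}.\tag{15}$$
The last bound applies to any solution with $D(0)=1$ and $|U(x)|\le|D(x)|$. It therefore also proves the existence and uniqueness of $R=\lim_{x\to\infty}R_x$, a holomorphic function bounded by 1.

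The ratio $P/V$ satisfies $(P/V)'=\frac z2\big(e^{-2\zeta}(P/V)^2-e^{2\zeta}\big)$. For real $z>0$, the interval $[e^{-2A},e^{2A}]$ is thus invariant for $P/V$ backward in $x$, and for $-P/V$ forward in $x$. Hence $|L|,|R_x|\le\tanh2A$ for such $z$. Apply Harnack's inequality to $\operatorname{Re}(1-e^{ia}L)$ and $\operatorname{Re}(1-e^{ia}R_x)$, $a\in\mathbb R$. It gives
$$1-|L|\ge c\operatorname{Re}z/r,\qquad1-|R_x|\ge c\operatorname{Re}z/r\qquad(|z|\le r,\ \operatorname{Re}z>0).\tag{16}$$

If $\zeta$ is absolutely continuous and $q=\zeta'$, then $D'=-\frac z2D-qU$ and $U'=\frac z2U-qD$. Consequently,
$$\rho'=z\rho-q(1-\rho^2),\qquad L'=-zL-q(1-L^2),\qquad\phi'/\phi=z/2-qL.\tag{17}$$

We use three standard properties of Besov spaces in one variable.

- Differences of any integer order greater than $s>0$ define equivalent norms on $B^s_{p,\infty}$.
- Differentiation maps $B^s_{p,\infty}$ into $B^{s-1}_{p,\infty}$.
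- If $s>1/2$, then $B^s_{2,\infty}$ embeds into $L^\infty$ and into $B^{\theta s}_{2/\theta,\infty}$ for $0<\theta\le1$.

Their proofs use convolution and Minkowski's inequality, so they apply to each variable in the mixed norm (10).

**Lemma 3.** *Let $\zeta\in\mathcal Z^s(A)$ with $0<s<1$. For $x\in[0,1]$, $|z|=r\ge1$ and $\operatorname{Re}z>0$,*
$$h(x,z)\le C+Cr^{1-s}\min\{1,\ r^{1-s}/\operatorname{Re}z\},\tag{18}$$
$$\|L(\cdot,z)\|_{L^2(0,1)}+\|\rho(\cdot,z)\|_{L^2(0,1)}\le Cr^{1-s}/\operatorname{Re}z.\tag{19}$$
*In particular, $\|M(x,z)\|\le C\exp(|\operatorname{Re}z|/2+C|z|^{1-s})$ for all complex $z$.*

**Proof.** Put $\zeta_r(x)=r\int_{x-1/r}^x\zeta$, $\beta=\zeta-\zeta_r$ and $w=r|\beta|+|\zeta_r'|$. Then $\|w\|_X\le Cr^{1-s}$. Define $D^\circ,U^\circ$ from $P,V$ using $\zeta_r$ in place of $\zeta$. By (2),
$$\binom{D^\circ}{U^\circ}'=\frac z2\begin{pmatrix}-\cosh2\beta&\sinh2\beta\\-\sinh2\beta&\cosh2\beta\end{pmatrix}\binom{D^\circ}{U^\circ}-\zeta_r'\binom{U^\circ}{D^\circ}.$$
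This change of variables is a hyperbolic rotation by $\beta$. Hence the corresponding ratios $L^\circ,\rho^\circ$ have modulus at most 1 and differ from $L,\rho$ by $O(|\beta|)$. Also $|\phi^\circ|\asymp|\phi|$.

The system gives $|(L^\circ)'+zL^\circ|\le Cw$ and $|(\rho^\circ)'-z\rho^\circ|\le Cw$. Integrate the first inequality from 0 and the second from $+\infty$. Minkowski's inequality yields (19) for $L^\circ,\rho^\circ$, and therefore for $L,\rho$. Finally,
$$|(\phi^\circ)'/\phi^\circ-z/2|\le C(w^2/r+w|L^\circ|).$$
Integration and the Cauchy–Schwarz inequality give (18). $\Box$

**Lemma 4.** *Let $H^2$ be the Hardy space of the half-plane $\operatorname{Re}z>\lambda\ge1$. There is an absolute constant $c>0$ such that $q\mapsto R$ extends to a bounded holomorphic map from the complex ball $\|q\|_X<c\sqrt\lambda$ into $H^2$. For real $q$ in this ball, $\rho(x,\cdot)$ and $L(x,\cdot)$ are bounded in $H^2$, uniformly in $x$ and $q$.*

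**Proof.** Consider the equation
$$\rho(x,z)=\int_x^\infty e^{-z(x'-x)}q(x')\big(1-\rho(x',z)^2\big)dx'$$
in the Banach algebra with norm $\sup_x\big(\|\rho(x,\cdot)\|_{H^\infty}+\lambda^{-1/2}\|\rho(x,\cdot)\|_{H^2}\big)$. Plancherel's identity and Minkowski's inequality bound the right side by $C\lambda^{-1/2}\|q\|_X(1+\|\rho\|^2)$. For small $c$, the right side is a contraction of the ball of radius $1/2$. Its fixed point is a uniform limit of polynomials in $q$, and so is holomorphic. For real $q$, it is the solution of (17) bounded by 1. The same argument, with integration from 0 to $x$, applies to $L$. $\Box$

### 4.2. The statistical results

**Proof of Lemma 1.** Work on one interval $I$, and let $\Gamma=\mathbb E\hat\Gamma$. For $u_0\in I$ and $a\in\mathbb C^l$, (5) gives
$$\operatorname{Re}\big[\overline{G(z,u_0)}\,a^*\Gamma a\big]\ge C_1|z|^{-2\nu-2}|a|^2.$$
Thus $\|\Gamma^{-1}\|\le1/\kappa_z$. Moreover, $\mathbb E\|\hat\Gamma-\Gamma\|^2\le C\delta^2/k$.

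Let $c_I$ be the coefficient vector of $\Pi_kR$ on $I$. Since $|R|\le1$, we have $|c_I|^2\le k$. Hence
$$\mathbb E|\hat v-\hat\Gamma c_I|^2\le C\kappa_z^2\|R-\Pi_kR\|^2_{L^2(I)}+C\eta^2.$$
When the indicator in (6) equals one, $|\hat c-c_I|\le2|\hat v-\hat\Gamma c_I|/\kappa_z$. The complementary event has probability at most $C\delta^2/(k\kappa_z^2)$, and on it $|\hat c-c_I|^2\le k$. Summing over the $1/k$ intervals proves the lemma. $\Box$

**Proof of Lemma 2.** We use the averaged form of Whitney's inequality (DeVore and Lorentz (1993)):
$$\|F-\Pi_kF\|_2^2\le\frac Ck\int_0^k\|\nabla_{k'}^lF\|_2^2\,dk'.$$

By (12), the solution defining $R$ satisfies $\int_x^\infty(|D|^2+|U|^2)\le e^{-\lambda x}/\lambda$. Applying (11) on $[x,x+1/|z|]$ gives $|P(x)|^2+|V(x)|^2\le C|z|e^{-\lambda x}$. For two media, $P\tilde V-V\tilde P$ equals $2(R-\tilde R)$ at zero and vanishes at infinity. By (2), its derivative is bounded by $C|z|^2e^{-\lambda x}|\zeta-\tilde\zeta|$. Therefore
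$$|R-\tilde R|\le C|z|^2\|\zeta-\tilde\zeta\|_X.$$
Since $\|\nabla_k\zeta\|_{L^2(du;X)}\le Ck^{1/2}$, the first assertion follows.

Now let $\sigma=s_1-1>0$ and $q=\partial_x\zeta$. The Besov properties listed above give, for $0\le i,i'\le l$,
$$\|\Delta_v^i\nabla_k^{i'}q\|_{L^{2l/i'}(du;X)}\le Cv^{\sigma i/l}k^{s_2i'/l},\tag{20}$$
where $2l/0=\infty$. Choose $\lambda$ so that the radius $a=c\sqrt\lambda$ in Lemma 4 exceeds $10\|q\|_{L^\infty(du;X)}$ throughout the class. Then $R=\sum_m\mathcal N_m(q,\dots,q)$ in $H^2$, where the multilinear maps satisfy $\|\mathcal N_m\|\le C(e/a)^m$.

Translating the medium downward by $v$ multiplies $R$ by $e^{-zv}$. By the Leibniz rule, the $m$th term of $(e^{-zv}-1)^l\nabla_k^lR$ is therefore a sum of at most $m^{2l}$ values of $\mathcal N_m$. In each of them, the arguments are translates of $\Delta_v^{i_b}\nabla_k^{i'_b}q$, $b=1,\dots,m$, with $\sum_bi_b=\sum_bi'_b=l$. At most $2l$ arguments carry a difference. Hölder's inequality in $u$ and (20) yield
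$$\|(e^{-zv}-1)^l\nabla_k^lR\|_{L^2(du;H^2)}\le Cv^\sigma k^{s_2}\sum_mm^{2l}(e/10)^m\le Cv^\sigma k^{s_2}.$$
The same bound holds with $\nabla_k^l$ and $k^{s_2}$ omitted. Take $v=2^{-j}$, so that $|e^{-zv}-1|\ge c$ on $W_j$, and apply Whitney's inequality. $\Box$

**Proof of Theorem 1.** We use the two-point method and Assouad's lemma (Tsybakov (2009), Chapter 2).

*The case $s_1<1$.* Take the media of Theorem 3(iii), constant in $u$, with $\gamma=\eta$ and with $2^{-l}A$ in place of $A$. Both satisfy Assumption A.2.

If $\eta=\varepsilon$, use the kernel $g_0$ for both. Since $|R|\le1$, the Kullback divergence is at most $\|g_0\|_2^2/2$. If $\eta=\delta$, use $g_0$ with $\zeta$ and $g_0/(1-\gamma)$ with $\tilde\zeta$. The two laws of $y$ then coincide, and the divergence is at most $2\|g_0\|_2^2$. In either case, the risk is at least $c\|\zeta-\tilde\zeta\|^2_{L^2(0,1)}$.

*The case $s_1>1$.* Fix the kernel $g_0$. Ordinary vanishing moments do not suffice, because multiple reflections generate low frequencies. Choose an integer $N>\nu+1$ and a $(4N+1)$-dimensional subspace of $C_c^\infty(0,1)$. For $\chi$ in its $L^2$ unit sphere and $0<a\le1$, let $T_{a\chi}(z)$ be the matrix $M(1,z)$ of the medium $a\chi$.

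By the Borsuk–Ulam theorem, for each $a$ there is a $\chi$ for which $T_{a\chi}$ and $T_{-a\chi}$ have the same first $N$ Taylor coefficients at zero. Their difference is $O(a)$ on $|\operatorname{Re}z|\le1$. Schwarz's lemma then gives
$$\|T_{a\chi}(i\omega)-T_{-a\chi}(i\omega)\|\le Ca\min\{1,|\omega|\}^N.$$

Consider the media $a\sum_{i=0}^{m-1}\pm\chi(mx-i)$ with $a=cm^{-s_1}$. They satisfy Assumption A.2 and have bounded total variation, so their transfer matrices are bounded on the imaginary axis. Also $R=-M_{21}(1,\cdot)/M_{22}(1,\cdot)$, with $|M_{22}|\ge1$. Changing one sign therefore changes $R(i\omega)$ by at most $Ca\min\{1,|\omega|/m\}^N$. The resulting divergence is at most $Ca^2m^{-2\nu-1}/\varepsilon^2$. With $m\asymp\varepsilon^{-2/(2s_1+2\nu+1)}$, Assouad's lemma gives the lower bound $cm^{-2s_1}$.

Next use the media $a\chi(x)\sum_{i=0}^{m-1}\pm\chi(mu-i)$, with a fixed $\chi$ and $a=cm^{-s_2}$. Changing one sign gives a divergence of at most $Ca^2/(m\varepsilon^2)$. With $m\asymp\varepsilon^{-2/(2s_2+1)}$, the lower bound is $cm^{-2s_2}$. The larger of the two bounds is of order $\varepsilon^{2d}$. $\Box$

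**Proof of Theorem 2.** Put $\tau(u)=\|\hat R(\cdot,u)-R(\cdot,u)\|_\lambda$. By (9), the reflection coefficients of $\hat\zeta(\cdot,u)$ and $\zeta(\cdot,u)$ are at distance at most $2\tau(u)+\eta$.

If $s_1>1$, Lemmas 1 and 2 and choice (7) give
$$\mathbb E\int\tau^2du\le C\sum_{j<J}\Big(2^{-2js_1}k_j^{2s_2}+\frac{\eta^22^{j(2\nu+1)}}{k_j}\Big)+C2^{-2Js_1}\le C\eta^{2d}[\ln(1/\eta)]^{d_1}.$$
Indeed, the summands are comparable to a geometric progression, whose ratio is 1 only when $s_1=s_2(2\nu+1)$. Theorem 3(i) finishes this case.

If $s_1<1$, the same lemmas and $|R|\le1$ give
$$\mathbb E\int\tau^2du\le C(\eta2^{J(2\nu+3)}+2^{-J})\le C\eta^{1/(2\nu+4)}.$$
Hence $\tau\le\eta^{1/(8\nu+16)}$ outside a set of $\mathbb P\otimes du$ measure at most $C\eta^{1/(4\nu+8)}$. On that set the loss is bounded. Outside it, apply Theorem 3(ii). $\Box$

### 4.3. Stability

Let $Q(x,z)$ be the sum of the two off-diagonal entries of $M(x,z)\tilde M(x,z)^{-1}$. It is an even entire function of $z$, and
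$$Q(x,0)=-2\sinh\big(\zeta(x)-\tilde\zeta(x)\big).$$
Substituting (13) gives $Q=Q_1+Q_2$ for $\operatorname{Re}z>0$, where
$$Q_1=\psi\tilde\phi\,(\rho-\tilde L)+\phi\tilde\psi\,(L-\tilde\rho),\qquad Q_2=(\tilde R-R)\,\phi\tilde\phi\,(1-L\tilde L).\tag{21}$$

**Proof of Theorem 3(i).** Here $\|q\|_X,\|\tilde q\|_X\le C$, so Lemma 4 applies for large $\lambda$. For $x\in[0,1]$, (17) shows that $h$ and $\tilde h$ are bounded. Thus $Q$ is bounded on $|\operatorname{Re}z|\le\lambda$. By (15) and Lemma 4, $Q_1\in H^2$, so the integral of $Q_1/z$ over $\operatorname{Re}z=\lambda$ vanishes. Cauchy's formula in the strip and the evenness of $Q$ give
$$\sinh\big(\zeta(x)-\tilde\zeta(x)\big)=\frac1{2\pi i}\int_{\operatorname{Re}z=\lambda}\frac{R-\tilde R}z\,\phi\tilde\phi\,(1-L\tilde L)\,dz.$$
By (17) and Lemma 4, $\phi\tilde\phi(1-L\tilde L)-e^{zx}$ is bounded in $L^2(d\omega)$, uniformly in $x\in[0,1]$. Apply Plancherel's identity to the term $e^{zx}$ and the Cauchy–Schwarz inequality to the remainder. $\Box$

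**Proof of Theorem 3(ii).** We may assume that $\tau$ is small. Since $(R-\tilde R)/z\in H^2$,
$$|R(z)-\tilde R(z)|\le C|z|\tau\qquad(\operatorname{Re}z\ge\lambda+1).\tag{22}$$
Put $n=(c_1\ln(1/\tau))^{1/(1-s)}$. Choose $c_1$ so small that each quantity $\tau e^{Cn^{1-s}}$ occurring below is at most $n^{-4}$.

By the Herglotz representation, a nonnegative harmonic function on the right half-plane is a positive mixture of $\operatorname{Re}z$ and the kernels $\operatorname{Re}z/|z-it|^2$. The area integral of each of these over the half-disc of radius $2n$ is at most $Cn^2$ times its value at $z=n$. Hence (18) gives
$$\iint_{|z|<2n,\ \operatorname{Re}z>0}h(x,z)\,d\mathrm{Area}\le Cn^2(1+n^{1-2s}),\qquad x\in[0,1].\tag{23}$$

Set $r=n$ if $s\ge1/2$. Set $r=n^{2s}/K$ if $s<1/2$, with the constant $K$ chosen below. Let $\mu$ be normalized area measure on $\{r/2<|z|<r,\ \operatorname{Re}z>0\}$.

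*Step 1. Comparison of the two transmissions.* We claim that, uniformly in $x\in[0,1]$,
$$\int\ln\big(1+|\psi\tilde\phi|+|\phi\tilde\psi|\big)\,d\mu\le C.\tag{24}$$
By (15), both products are at most $2e^{h+\tilde h}$. For $s\ge1/2$, the claim thus follows from (23).

Let $s<1/2$. We shall prove that
$$|\tilde\phi(x,z)|\le C(r/\operatorname{Re}z)^{3/2}|\phi(x,z)|\qquad(|z|\le r,\ \operatorname{Re}z>0).\tag{25}$$
By (15) and (16), $|\phi\psi|\le Cr/\operatorname{Re}z$. So (25) and its counterpart with the media interchanged imply (24).

Put $\theta=1/r$. If $x\le\theta$, then (25) follows from (11) and $|\phi|\ge1$. Otherwise, put $x'=x-\theta$ and
$$H_0(z)=h(x,z)+\tilde h(x,z)+\tilde h(x',z)+\ln n,$$
extended evenly to the left half-plane. By (23), there is $N\in[n,2n]$ such that the mean $\Lambda$ of $H_0$ on $|z|=N$ is at most $C_3n^{1-2s}$. Here $C_3$ does not depend on $K$. Take $K=16C_3$, so that $\theta\ge16\Lambda/N$.

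Let $\Phi$ be holomorphic in $|z|<N$, with $\operatorname{Re}\Phi=H_0$ on the circle and $\Phi(0)=\Lambda$. It is even and real on the real axis. It is continuous on the closed disc, because $H_0$ is Lipschitz on the circle. Harnack's inequality in the variable $z^2$ gives
$$\Lambda(1-2t)\le\operatorname{Re}\Phi(z)\le\Lambda\frac{1+t}{1-t},\qquad t=|z|^2/N^2.$$
Define the multiplier
$$m(z)=\frac{\sinh(\theta z/4)}{\theta z/4}\exp\big\{\Lambda(1+2z^2/N^2)-\Phi(z)\big\}.$$
On the circle, $\operatorname{Re}(1+2z^2/N^2)\le4|\operatorname{Re}z|/N$. Therefore
$$\begin{aligned}|m(i\omega)|^2&\le Cr^2/(r^2+\omega^2)&&\text{for }|\omega|\le N,\\ |m(z)|&\le\exp\{\theta|\operatorname{Re}z|/2-H_0(z)\}&&\text{for }|z|=N,\\ |m(z)|&\ge c&&\text{for }|z|\le r.\end{aligned}\tag{26}$$
Also $|m|\le\exp(Cn^{1-2s})$ throughout the disc.

Put $E_x=M_{21}+M_{22}=\phi(1-R_x)$. The solution starting from $(1,1)$ equals $(E_x(-z),E_x(z))$. By (12) and (14), for $\operatorname{Re}z\ge0$,
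$$|E_x(-z)|\le|E_x(z)|,\qquad\tfrac12e^{-h}\le e^{-x\operatorname{Re}z/2}|E_x(z)|\le2e^h.\tag{27}$$
On the imaginary axis, $|E_x|^{-2}=\operatorname{Re}\frac{1+R_x}{1-R_x}$. Set $F=m\tilde E_{x'}$. We first show that
$$\int_{-N}^N|F/\tilde E_x|^2(i\omega)\,d\omega\le Cr.\tag{28}$$

Let $T=\tilde M(x,z)\tilde M(x',z)^{-1}$. Then
$$\frac{\tilde E_x}{\tilde E_{x'}}=T_{22}(1-S),\qquad S(z)=-\frac{T_{21}(z)}{T_{22}(z)}\,\frac{\tilde E_{x'}(-z)}{\tilde E_{x'}(z)}.$$
By (14) for the slab $[x',x]$ and by (27), $1-|S|^2\ge|T_{22}|^{-2}$, with equality on the imaginary axis. On that axis, therefore,
$$|\tilde E_{x'}/\tilde E_x|^2=\operatorname{Re}\frac{1+S}{1-S}.$$
The right side is positive and harmonic in the half-plane. Its Poisson integral at $z=r$ is at most its value there, which is at most $4|T_{22}(r)|^2\le C$ by (11). Together with (26), this proves (28).

We next replace $\tilde E_x$ by $E_x$ in (28). Put
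$$W(z)=\frac{2F(z)F(-z)}{(1-R_x)(1-\tilde R_x)}.$$
Then
$$\int_{-N}^N|F|^2\big(|E_x|^{-2}-|\tilde E_x|^{-2}\big)d\omega=\operatorname{Re}\int_{-N}^NW\,(R_x-\tilde R_x)\,d\omega.\tag{29}$$
Move the path on the right to the right half of the circle $|z|=N$. There, (14), (26) and (27) give $|W|\le32n^{-2}e^{x\operatorname{Re}z}$.

The parts of this arc with $\operatorname{Re}z\le\lambda+1$ contribute $O(1/n)$. On the rest, (15) allows us to replace $R_x-\tilde R_x$ by $R-\tilde R$ at a cost $O(1/n)$. After this replacement, move the remaining arc to its chord on $\operatorname{Re}z=\lambda+1$. By (18) and (22), the integrand on the chord is at most $Cn\tau e^{Cn^{1-s}}$. Hence (29) is $O(1)$, and
$$\int_{-N}^N|F/E_x|^2(i\omega)\,d\omega\le Cr.$$

On the half-circle, $|F/E_x|\le4/n$ by (26) and (27). Cauchy's formula in the half-disc and the Cauchy–Schwarz inequality give
$$|F(z)/E_x(z)|\le C(r/\operatorname{Re}z)^{1/2}\qquad(|z|\le r,\ \operatorname{Re}z>0).$$
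For these $z$, (16), (11), (27) and (26) yield
$$|\tilde\phi|\le\frac{Cr}{\operatorname{Re}z}|\tilde E_x|\le\frac{Cr}{\operatorname{Re}z}|\tilde E_{x'}|\le\frac{Cr}{\operatorname{Re}z}|F|.$$
Since $|E_x|\le2|\phi|$, this proves (25), and hence (24).

*Step 2. Passage to $z=0$.* Let $\chi$ be a smooth cutoff, equal to 0 on $(-\infty,\lambda+1]$ and to 1 on $[\lambda+2,\infty)$. For fixed $x$, define the even function
$$H(z)=Q(x,z)-\chi(\operatorname{Re}z)Q_2(x,z)-\chi(-\operatorname{Re}z)Q_2(x,-z).$$
By (18) and (22), $|\bar\partial H|\le Cn^{-3}$ on $|z|<2n$. The Cauchy transform $v$ of $\bar\partial H$ over this disc satisfies $|v|\le Cn^{-2}$, and $H-v$ is holomorphic there. Subharmonicity and the evenness of $H$ give
$$\ln|H(0)-v(0)|\le\int\ln(|H|+Cn^{-2})\,d\mu.$$

Put $\Psi=r^{-s}+|L|+|\tilde L|+|\rho|+|\tilde\rho|$. Where $\operatorname{Re}z\ge\lambda+2$, we have $H=Q_1$, so
$$|H|+Cn^{-2}\le C(1+|\psi\tilde\phi|+|\phi\tilde\psi|)\Psi.$$
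The rest of the half-annulus has $\mu$-measure $O(1/r)$. On it, Lemma 3 gives $|H|+Cn^{-2}\le e^{Cr^{1-s}}\Psi$. Using (24), we obtain
$$|\zeta(x)-\tilde\zeta(x)|\le Cn^{-2}+C\exp\int\ln\Psi(x,z)\,d\mu(z).$$

By the generalized Hölder inequality and (19), the $L^2(0,1)$ norm of the exponential is at most
$$\exp\int\ln\|\Psi(\cdot,z)\|_{L^2(0,1)}\,d\mu\le Cr^{-s}\exp\int\ln\frac r{\operatorname{Re}z}\,d\mu\le Cr^{-s}.$$
Finally, $r^{-s}\asymp[\ln(1/\tau)]^{-\alpha(s)}$. $\Box$

### 4.4. Sharpness

**Proof of Theorem 3(iii).** Limits are taken as $\gamma\to0$, uniformly in $x\in[0,1]$. Let $c_0$ be small and $K$ large. Define $B$ and $n$ by
$$B=K\ln(1/\gamma)=c_0n^{1-s}.$$
Call the segments $\pm i[n-B,n+B]$ the high slits. If $s<1/2$, introduce also the low slits $\pm i[r-b,r+b]$, where
$$r=(n/B)^2\asymp n^{2s},\qquad b=c_0r^{1-s}.$$
In that case $r=o(n)$, $b=o(B)$ and $B/n=o(b/r)$.

*Step 1. A family of media.* Let $\Omega$ be the Riemann sphere with the slits removed. Regard the two sides of a slit as distinct parts of the boundary. Let $\mathcal E$ be the real Banach space, under the supremum norm, of holomorphic functions on $\Omega$ that are continuous up to the boundary, real on the real axis and zero at infinity.

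For $\rho\in\mathcal E$, put $q(\rho)=\lim_{z\to\infty}z\rho(z)$. Integrating counterclockwise around each slit $S$ gives
$$\rho(z)=\sum_S\frac1{2\pi i}\oint_S\frac{\rho(z')}{z-z'}\,dz',\qquad q(\rho)=\sum_S\frac1{2\pi i}\oint_S\rho(z')\,dz'.\tag{30}$$
If $\|\rho\|\le1$, it follows that
$$|\rho(z)|\le\sum_S\frac{\operatorname{length}(S)}{\operatorname{dist}(z,S)},\qquad|q(\rho)|\le CB.\tag{31}$$

Consider the differential equation
$$\partial_x\rho_x=z\rho_x-q(x)(1-\rho_x^2),\qquad q(x)=q(\rho_x).\tag{32}$$
Its right side is a continuous polynomial map of $\mathcal E$ into itself. Put $\Theta_x=\int_0^xq(x')\rho_{x'}\,dx'$. For imaginary $z$, (32) gives
$$1-|\rho_x|^2=(1-|\rho_0|^2)\,e^{2\operatorname{Re}\Theta_x}.\tag{33}$$
By the maximum principle, the closed unit ball is invariant. Solutions starting in it therefore exist for all $x\ge0$.

Suppose also that $\rho_0(0)=0$, and define $\zeta(x)=\int_0^xq$ for $x\ge0$. Equation (32) at $z=0$ gives $\rho_x(0)=-\tanh\zeta(x)$. Hence $\sup_{x\ge0}|\zeta(x)|=o(1)$ by (31). Comparing (32) with (17) shows that $R[\zeta]=\rho_0$ in the right half-plane.

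For real $z>0$, (31) shows that $|\rho_x(z)|$ is at most $Cc_0z^{-s}$ and is uniformly small. Moreover,
$$\partial_x\big(\operatorname{artanh}\rho_x(z)+\zeta(x)\big)=\frac{z\rho_x(z)}{1-\rho_x(z)^2}.$$
Taking $z=1/v$ yields $|\zeta(x+v)-\zeta(x)|\le Cc_0v^s$. For small $c_0$, all these media, extended by zero, have the required regularity.

*Step 2. The two media.* Start (32) from
$$\rho_0(z)=\tan\Big(\frac14\sum_S\int_S\frac{|dz'|}{z-z'}\Big)\qquad\text{and}\qquad\tilde\rho_0=(1-\gamma)\rho_0.$$
The argument of the tangent is odd. Its real part lies in $[-\pi/4,\pi/4]$ and equals $\pm\pi/4$ on the slits. Hence $\rho_0(0)=0$, $|\rho_0|\le1$, and $|\rho_0|=1$ on the slits.

Near an upper slit with centre $ir_S$ and half-length $b_S$, use the coordinate $w$ given by
$$z=ir_S+\tfrac{b_S}2(w^{-1}-w),\qquad|w|\le1.$$
The circle $|w|=1$ corresponds to the two sides of the slit. This slit contributes $\arctan w$ to the argument of the tangent. Therefore
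$$\rho_0=\frac{w+T(z)}{1-wT(z)},\tag{34}$$
where $T$ is holomorphic and $o(1)$ on $|z-ir_S|\le r_S/3$. In particular, $\rho_0\in\mathcal E$. We obtain media $\zeta,\tilde\zeta$ with $\tilde R=(1-\gamma)R$.

At infinity, $\tilde\Theta_x(z)=z^{-1}\int_0^x\tilde q^2+O(z^{-2})$. Contour integration in the right half-plane and (33) give
$$\int_0^x\tilde q^2=\frac1\pi\int_{\mathbb R}\operatorname{Re}\tilde\Theta_x(i\omega)\,d\omega\le\frac1{2\pi}\int_{\mathbb R}\ln\frac1{1-|\tilde\rho_0(i\omega)|^2}\,d\omega.$$
The last integrand is at most $2\ln(1/\gamma)|\rho_0|^2$. Also $\int|\rho_0|^2d\omega\le CB$, by (31) and $|\rho_0|\le1$, with an absolute constant. We may thus choose $K$ so that
$$\int_0^\infty\tilde q^2\le B^2/100.\tag{35}$$

*Step 3. The solutions near a slit.* Consider $\rho_x$ at any upper slit, or $\tilde\rho_x$ at the upper low slit. We claim that, for a continuous function $\vartheta_S$ and continuous choices of the argument,
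$$|\rho_x(w)|=1-o(1),\qquad\arg\rho_x(w)=\vartheta_S(x)+\arg w+o(1)\qquad(|w|=1),\tag{36}$$
and likewise for $\tilde\rho_x$.

On the circle $|w|=2b_S/r_S$, (31) gives $|\rho_x|\le Cb_S/r_S$. By Hadamard's three-circles theorem,
$$-\ln|\rho_x(w)|\ge(1-o(1))\ln(1/|w|)\qquad(2b_S/r_S\le|w|\le1).\tag{37}$$
By (33), $|\rho_x|=1$ on the unit circle, so $\rho_x$ extends across it by reflection. The Cauchy–Riemann equations and (37) show that the derivative of $\arg\rho_x$ along the circle is at least $1-o(1)$. The winding number is 1 at $x=0$ by (34), and so it is 1 for every $x$. This proves (36) for $\rho_x$.

Inequality (37) also holds for $\tilde\rho_x$. At the low slit, Lemma 3 gives $\|\tilde M\|\le e^{Cr^{1-s}}=\gamma^{-o(1)}$ for $1/2\le|w|\le2$. By (32),
$$\tilde M\binom1{\tilde\rho_0}=\tilde\psi\binom1{\tilde\rho_x}.$$
For $1/2\le|w|\le1$ we have $|\tilde\psi|\ge\gamma^{o(1)}$, because $\det\tilde M=1$ and $|\tilde\rho_x|\le1$. By (34) and Cauchy's estimates, the first two $w$-derivatives of $\tilde\rho_x$ are at most $\gamma^{-o(1)}$ on $3/4\le|w|\le1$. By (12),
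$$1-|\tilde\rho_x|^2\le\gamma^{1-o(1)}\qquad(|w|=1).\tag{38}$$
Apply (37) at $|w|=e^{-\sqrt\gamma}$ and use Taylor's formula along a radius. The derivative of $\arg\tilde\rho_x$ along the unit circle is again at least $1-o(1)$. The winding number argument now gives (36) for $\tilde\rho_x$.

Since both media are $o(1)$, (2) shows that the transfer matrix at $z=ir_S$, over any distance up to $2\pi/r_S$, is within $o(1)$ of that of the homogeneous medium. Hence
$$\vartheta_S(x')-\vartheta_S(x)=r_S(x'-x)+o(1)\qquad(|x'-x|\le2\pi/r_S).\tag{39}$$
Furthermore, (36) implies
$$\frac1{2\pi i}\oint_S\rho_x\,dz=\frac{b_S}2\big(e^{i\vartheta_S(x)}+o(1)\big).\tag{40}$$
Both formulas also hold for $\tilde\rho_x$ at the low slit.

Write $\vartheta_n$ for the phase of $\rho_x$ at the upper high slit. By (30) and (40), $q=B(\cos\vartheta_n+o(1))$. Then (39) gives
$$\int_0^xq^2=B^2\big(x/2+o(1)\big).\tag{41}$$

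*Step 4. The case $s\ge1/2$.* There are no low slits. Formula (30) at $z=0$ and (40) give $\zeta=(B/n)(\sin\vartheta_n+o(1))$. In $L^2(0,1-\pi/n)$, (39) and (35) yield
$$\|\zeta(\cdot+\pi/n)-\zeta\|=(\sqrt2+o(1))\frac Bn,\qquad\|\tilde\zeta(\cdot+\pi/n)-\tilde\zeta\|\le\frac{\pi B}{10n}.$$
Thus $\|\zeta-\tilde\zeta\|_{L^2(0,1)}\ge B/(2n)$, which is of order $[\ln(1/\gamma)]^{-s/(1-s)}$.

*Step 5. The case $s<1/2$.* Let $\vartheta,\tilde\vartheta$ be the phases of the two solutions at the upper low slit, with equal initial values. Since $B/n=o(b/r)$, (30) and (40) give
$$\zeta=\frac br\big(\sin\vartheta+o(1)\big),\qquad\tilde\zeta=\frac br\big(\sin\tilde\vartheta+o(1)\big).\tag{42}$$
It remains to compute $\vartheta-\tilde\vartheta$. By (32),
$$\partial_x\arg\rho_x=\operatorname{Im}z+q\,(1+|\rho_x|^{-2})\operatorname{Im}\rho_x.$$
Put $\Xi=\Theta_x-\tilde\Theta_x$. Using (36) and (38), we find that at every point $z$ of the upper low slit,
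$$\vartheta(x)-\tilde\vartheta(x)=2\operatorname{Im}\Xi(z)+o(1).\tag{43}$$

Split $\Xi=\Xi^{\rm low}+\Xi^{\rm high}$ according to the slits in (30). The function $\operatorname{Im}\Xi^{\rm low}$ must vanish at some point $z_*$ of the upper low slit. Otherwise, by the maximum principle, it would have one strict sign throughout the upper half-plane minus that slit. Hopf's lemma would then make $\Xi^{\rm low}$ strictly monotone on the real axis. This is impossible, because it tends to zero at both ends.

On the imaginary axis, $i\operatorname{Im}\rho_x^{\rm high}$ equals the odd part of $\rho_x^{\rm high}$. By (30), this odd part is
$$\sum_{S\ {\rm high}}\frac1{2\pi i}\oint_S\frac{z\,\rho_x(z')}{z^2-z'^2}\,dz'.$$
At $z=z_*=ir(1+o(1))$, the denominator is $n^2(1+o(1))$. The low slits contribute only $O(b)=o(B)$ to $q$. Hence
$$\operatorname{Im}\rho_x^{\rm high}(z_*)=\frac r{n^2}\big(q(x)+o(B)\big)=\frac{q(x)+o(B)}{B^2},$$
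and the same holds for $\tilde\rho_x$. Evaluating (43) at $z_*$ gives
$$\vartheta(x)-\tilde\vartheta(x)=\frac2{B^2}\int_0^x(q^2-\tilde q^2)+o(1).$$

By (35) and (41), this difference lies in $[0.4,1.1]$ for $1/2\le x\le1$. On each interval of length $2\pi/r$ in this range, (39) and (42) show that the mean square of $\zeta-\tilde\zeta$ is at least $c(b/r)^2$. Therefore
$$\|\zeta-\tilde\zeta\|_{L^2(0,1)}\ge c\,b/r\asymp n^{-2s^2}\asymp[\ln(1/\gamma)]^{-2s^2/(1-s)}.\qquad\Box$$
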